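# When Must a Model Be Compositional? Linear Superposition and the Price of Input-Agnostic Wiring

Claude

*Autonomous unpublished manuscript*

## Abstract

A compositional function applies a span processor recursively over a computation graph. A differently wired model might compute the same function by an unrelated route, so it is unclear what the graph says about the models that can solve the task. We settle this for generic smooth span processors. An architecture of any size, with arbitrary smooth maps at its nodes, expresses the function locally if and only if it can do so while every hidden unit holds a fixed linear combination of the true intermediate values. Expressivity thus reduces to a finite condition in linear algebra. We deduce that the locus of influence is a property of the function itself, and we compute the exact depth that any computation graph requires. Finally, we determine what input-dependent sparse attention is worth. To match $M\ge\log L$ input-dependent layers on $L$ tokens, a fixed $K$-sparse pattern of width $w$ needs $\Theta\big(M\log L/(\log K\log w)\big)$ layers, over a broad range of parameters.

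## 1 Introduction

Ram, Klinger and Gray (2024) define a compositional function through a token encoder, a computation DAG (cDAG), a span processor and a read-out. They extract the cDAGs of recurrent, convolutional and attention-based models, measure them by a weighted path count called the locus of influence (LoI), and argue that input-dependent cDAGs are more expressive than input-agnostic ones.

These notions describe one way of computing a function. To explain why a model fails, they must constrain *every* way of computing it, including by models that are larger and store mixtures of information. Without restrictions they cannot. Every meaning function has a compositional description (Zadrozny, 1994), and every continuous function on a cube is a shallow composition of sums and continuous univariate maps (Kolmogorov, 1957). The underlying question goes back to Fodor and Pylyshyn (1988): *must a model that behaves compositionally contain the constituents?*

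We show that for smooth models and generic span processors it must. The freedom that remains is to store constituents in linear superposition, in the spirit of Smolensky (1990).

**Our contributions.**

- We characterize the architectures that locally express a generic compositional function (Theorem 1). Every model that expresses it agrees to first order with a linear superposition of its constituents (Theorem 2). On any other architecture, reaching error $\varepsilon$ requires derivatives of size $\varepsilon^{-\Omega(1)}$ (Theorem 3).
- We show that the true cDAG minimizes the LoI of all tokens simultaneously (Theorem 4), and we find the exact depth needed to express any cDAG (Proposition 1).
- We give matching upper and lower bounds on the depth of input-agnostic sparse transformers that express input-dependent ones (Theorem 5). At constant sparsity, keeping the depth within a constant factor requires width polynomial in the sequence length.

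## 2 Related Work

Obstructions to smooth superposition go back to Hilbert and Ostrowski; see Vitushkin (2004). Farhoodi et al. (2019) characterize the functions computed on trees with distinct inputs. Filom et al. (2020) derive necessary differential equations for general networks by counting derivatives. Such counts exclude generic functions of more variables than any node reads. Our models may have far more nodes, of far higher arity, than the target, so counting does not suffice. Our proof uses two classical devices: eliminating unknown functions by differentiation, as in Abel's method for functional equations, and turning algebraic independence into derivations, as in Ax (1971).

Kung (1976) limits the parallel evaluation of nonlinear recurrences by rational operations. Merrill et al. (2026) limit it under complexity assumptions. Chen et al. (2024) prove unconditional bounds for constant-depth decoders of finite precision. Ye et al. (2026) and Ding (2026) prove lower bounds against input-dependent sparse attention, whereas we ask what it gains over fixed patterns. Ram et al. (2024) compare the two kinds of cDAG within one complexity class, under assumptions that relate the two graphs. Ram et al. (2025) compare how quickly the two kinds of attention learn.

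Theorem 5 is related to universal parallel networks. Meyer auf der Heide (1986) obtains constant slowdown with $n^{1+\epsilon}$ processors by recomputation, an idea our upper bound uses. Meyer auf der Heide et al. (1997) prove by counting that $m$ processors need slowdown $\Omega((n/m)\log m)$, assuming that the simulator reproduces the simulated steps. We also count, but Theorem 1 replaces that assumption, and our bound decays only logarithmically in the extra width.

## 3 Defining Superposition

We take the latent space to be $\mathbb R^d$ and let the token encodings $x=(e_1,\dots,e_L)\in\mathbb R^n$, $n=dL$, vary over an open set. An input-dependent cDAG is selected by a discrete part of the input, such as a parse or a set of pointers, and we consider its values one at a time. Smooth means $C^\infty$, and logarithms are to base 2.

**Definition 1 (compositional function).** A cDAG $D$ has $L$ sources and one sink $r$. Each non-source node $v$, called *internal*, has an ordered list $P(v)$ of $k\ge2$ distinct parents, and no two lists coincide. Let $g:\mathbb R^{kd}\to\mathbb R^d$ and $h:\mathbb R^d\to\mathbb R$ be smooth. The *constituents* are $y_i=e_i$ at the sources and $y_v=g(y_{P(v)})$ at internal nodes. We append a node $o$ with parent $r$ and set $f(x)=y_o=h(y_r)$. We write $g_v$ for the map applied at $v$.

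**Definition 2 (genericity).** The pair $(g,h)$ is *$N$-generic at $x$* if the partial derivatives of orders $1,\dots,N$ of the coordinates of all $g_v$, each taken at $y_{P(v)}(x)$, are algebraically independent over $\mathbb Q$. It is *generic at $x$* if this holds for all $N$.

Genericity is typical, even though all internal nodes share $g$.

**Lemma 1.** *Fix $D$, $N$, and an $x$ with distinct $e_i$. Let $g,h$ be polynomials of sufficiently large degree, or one-hidden-layer $\tanh$ networks of sufficiently large width. Then almost all parameters are $N$-generic at $x$.*

*If $g,h$ are power series with independent coefficients, that of $s^\alpha$ uniform on $[-1/\alpha!,1/\alpha!]$, then almost surely they are generic for every $D$ at every rational $x$ with distinct $e_i$.*

**Definition 3 (architecture).** An architecture is a finite acyclic arrangement of nodes that read and write real scalars called *units*. The coordinates of $x$ are the input units, and one unit is the output. A *sum node* writes the sum of the units it reads. A *free node* $u$ reads a list $\mathrm{In}(u)$ and writes a list $\mathrm{Out}(u)$. A *model* assigns an arbitrary smooth map to each free node.

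Affine maps, products, softmax attention and layer normalization are built from sum nodes and univariate free nodes. A token-wise network of any size is a single free node.

We now define the linear counterpart of a model. Introduce a symbol $[y_v^j]$ for each coordinate of each constituent. Let $V$ be the vector space with these symbols as a basis, and let $V_S$ be spanned by the symbols of the nodes in $S$. Given the Jacobian blocks $J_{vp}=\partial g_v/\partial y_p$ at a point, the *linearized rule* at a non-source node $v$ is

$$z_v=[y_v]-\sum_{p\in P(v)}J_{vp}[y_p].$$

Let $Z_E$ be spanned by the coordinates of $z_v$ for $v\in E$, and let $P(E)=\bigcup_{v\in E}P(v)$. The source symbols and the coordinates of the $z_v$ form a second basis of $V$.

**Definition 4 (superposition scheme).** A *scheme* assigns a form $\ell(a)\in V$ to each unit $a$, and a set $E(u)$ of non-source nodes to each free node $u$, subject to two conditions.

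- **(S1)** Input units receive their source symbols, the output receives $[y_o]$, and sum nodes add forms.
- **(S2)** For each free node $u$, with $I_u=\operatorname{span}\ell(\mathrm{In}(u))$,
$$\ell(\mathrm{Out}(u))\ \cup\ V_{P(E(u))}\ \subseteq\ I_u+Z_{E(u)}.$$

We say that $u$ *evaluates* the nodes in $E(u)$.

Thus a node may combine its inputs linearly, and it may use the rule at $v$ provided it has access to the arguments of $v$. The definition makes sense over any field.

**Example 1.** Let $f=h(g(g(e_1,e_3),g(e_2,e_4)))$, and let one node write $s=e_1+e_2$. A node reading $(s,e_2,e_3)$ can evaluate $g(e_1,e_3)$, and a node reading $(s,e_1,e_4)$ can evaluate $g(e_2,e_4)$. One state serves two constituents, as in network coding (Ahlswede et al., 2000).

**Theorem 1 (characterization).** *For every architecture and cDAG there is an integer $N$ with the following property. If $(g,h)$ is $N$-generic at $x_0$, then these statements are equivalent.*

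*(a) Some model has the same derivatives of orders $1,\dots,N$ as $f$ at $x_0$.*

*(b) There is a scheme for the Jacobians at $x_0$.*

*(c) Some model equals $f$ near $x_0$, and each of its units is a fixed linear combination of coordinates of constituents.*

Statement (b) is an existential formula over the reals in the entries of $J$. The set of Jacobians satisfying it can therefore be computed by quantifier elimination. The next result describes a given model, such as a trained one.

**Theorem 2 (internal structure).** *Suppose a model equals $f$ on an open set $U$ in which generic points are dense. At every $x_0$ in a dense open subset of $U$ there is a scheme such that:*

*(i) each unit $a$ has the same gradient at $x_0$ as the combination $\ell(a)$ of constituents;*

*(ii) $v\in E(u)$ exactly when, near $x_0$, the arguments $y_{P(v)}$ are a smooth function of the units that $u$ reads.*

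**Theorem 3 (approximation).** *In the setting of Theorem 1, suppose there is no scheme, and let $U$ be a cube centered at $x_0$. There are $c_1,C_1>0$ with the following property. If the maps of a model $F$ have all derivatives of orders $1,\dots,N+1$ bounded by $\Lambda\ge1$ at the points reached from $U$, then*

$$\int_U|F-f|\ \ge\ c_1\Lambda^{-C_1}.$$

Some dependence on $\Lambda$ is unavoidable, since smoothing Kolmogorov's representation gives arbitrarily good approximations on one fixed architecture.

Two properties of schemes will be used repeatedly. Define the *boundary* of a set of nodes as $\operatorname{bd}E=P(E)\setminus E$.

**Lemma 2.** *Every scheme has the following properties.*

*(Order) Every non-source node is evaluated. If $u$ evaluates $v$, then each non-source ancestor of $v$ is evaluated by $u$ or by an ancestor of $u$.*

*(Capacity) $\dim I_u\ge d\,|\operatorname{bd}E(u)|$.*

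With Theorem 2, this shows that every constituent can be locally decoded inside the model, in an order compatible with the cDAG.

## 4 Existing Models as Superposition Schemes

In this section, an architecture *expresses* $D$ if some model on it equals $f$ near a generic point. Our lower bounds rule out schemes, so Theorem 3 extends them to approximation. Our upper bounds are exact on all inputs, for all $g$ and $h$.

### 4.1 Compositional Complexity

The absolute LoI of token $i$ is $\delta_i(D)=\sum_Pc^{|P|}$, summed over the paths from source $i$ to the sink (Ram et al., 2024). We regard it as a function of $c$. Call $D$ *reduced* if every set of two or more internal nodes has more than $k$ boundary nodes, so that one $k$-ary node cannot do the work of two. Every tree is reduced.

**Theorem 4.** *Let $D$ be reduced. Let $\hat D$ be any cDAG on the same sources, of any size, with one sink, in-degree at most $k$ and latent space $\mathbb R^d$. Allow it any smooth read-out and a separate smooth span processor at each node. If $\hat D$ expresses $D$, then*

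$$\delta_i(\hat D)\ge\delta_i(D)\qquad\text{for every token } i \text{ and every } c\ge1.$$

For given $k$ and $d$, the LoI is therefore determined by $f$.

**Example 2.** Start from a token $s_0$ and let $s_{t+1}=g(g(s_t,e),g(s_t,e'))$, with two fresh tokens at each step. This cDAG is reduced and has $2^{(L-1)/2}$ paths from $s_0$ to the sink. Take $c=1$ in Theorem 4. A binary tree-structured model with latent space $\mathbb R^d$ then needs exponentially many nodes, even if it may reread tokens.

### 4.2 Recurrence and Depth

For $\kappa\ge k$, set $\tau_\kappa=0$ at the sources and

$$\tau_\kappa(v)=1+\min_C\max_{p\in C}\tau_\kappa(p).$$

Here $C$ ranges over sets of at most $\kappa$ strict ancestors of $v$ that meet every path from a source to $v$. These are the depth labels used in circuit mapping by Cong and Ding (1994). Call a free node *wide* if it reads at least $kd$ units. The *wide depth* of an architecture is the largest number of wide nodes on a path.

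**Proposition 1.** *Let $w\ge kd$. Among architectures that express $D$ and whose free nodes read at most $w$ units, the least wide depth is exactly $\tau_{\lfloor w/d\rfloor}(r)$.*

For unidirectional recurrence, $\tau_\kappa(r)=\lceil(L-1)/(\kappa-1)\rceil$. In a transformer or a linear state-space model, only the token-wise networks need to be wide. At width $w$, such a model needs at least $(L-1)/(\lfloor w/d\rfloor-1)$ blocks, whatever its attention mask, number of heads or state size.

### 4.3 Sparse Transformers

Consider $M$ layers in which each position attends to itself and to one other position selected by the input. For maps $\pi_1,\dots,\pi_M$ of the positions with $\pi_l(i)\ne i$, let node $l{:}i$ have parents $(l-1){:}i$ and $(l-1){:}\pi_l(i)$. A fixed balanced binary tree combines the nodes of level $M$. Let $\mathcal D_{L,M}$ be this family of cDAGs.

An *input-agnostic $K$-sparse transformer* has $T$ layers of $L$ free nodes. Each node writes $w$ units and reads at most $K$ fixed nodes of the preceding layer, where layer 0 holds the tokens. It expresses $\mathcal D_{L,M}$ if it expresses every member. Only the wiring is fixed: the maps may depend arbitrarily on the whole cDAG.

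**Theorem 5.** *Fix $d$. There is a constant $c_0>0$ such that the following holds when $L$ is a sufficiently large power of two. Suppose $M\le L$, $K\ge2$ and $\max(K,\log L)\le w\le L^{c_0}$. Then the least depth of an input-agnostic $K$-sparse transformer of width $w$ that expresses $\mathcal D_{L,M}$ is*

$$T=\Theta\!\left(\Big(1+\frac{M}{\log w}\Big)\frac{\log L}{\log K}\right).$$

Input-dependent $K$-sparse wiring needs only $O((M+\log L)/\log K)$ layers of width $d$, since it can merge $\lfloor\log K\rfloor$ levels into one. For $M\ge\log L$, fixing the wiring therefore costs a factor $\Omega(\log L/\log w)$ in depth. The factor is bounded only when $w=L^{\Omega(1)}$. This applies to banded, dilated, random and learned fixed patterns alike.

### 4.4 Discussion

The results concern real-valued encodings and generic span processors. They do not cover a fixed small dictionary or special operations such as associative ones, where shortcuts do exist (Liu et al., 2023). The order $N$ and the exponent $C_1$ depend on the architecture, and we give no explicit bounds on them. The construction in Theorem 1(c) is local. For constant $K$ and $w$, padding the width in Theorem 5 gives a lower bound within a factor $O(\log\log L)$ of the upper bound.

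## 5 Conclusion

For generic span processors, a cDAG constrains every smooth model that computes its function. Such a model must evaluate each constituent in order, and nonlinear encodings give it no more local expressivity than linear superposition. This makes the LoI intrinsic, determines the required depth, and yields the price of input-agnostic wiring. Explicit approximation rates, and whether training finds a scheme when one exists, remain open.

## A Technical Details for §3

### A.1 Proof of Lemma 1

Assign distinct values to the nodes, extending the given $e_i$. The argument lists of the internal nodes are then distinct points of $\mathbb R^{kd}$. By Hermite interpolation, polynomials $g,h$ of large degree can take the assigned values with any prescribed derivatives of orders $1,\dots,N$.

The same holds for wide $\tanh$ networks. They are dense in $C^N$ on compact sets (Hornik et al., 1990), so finitely many hidden units span the finite-dimensional space of interpolation data.

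The real-analytic map from parameters to the derivatives in Definition 2 is therefore onto. Each nonzero rational polynomial pulls back to a nonzero analytic function, whose zero set is null. There are countably many such polynomials.

For power series, condition on all coefficients above a sufficiently large degree and apply the same argument. Then take a countable union over $D$, $N$ and $x$. ∎

### A.2 Proof of Lemma 2

Let $\zeta_p$ be the projection onto $Z_{\{p\}}$ in the basis of source symbols and rules. By induction along the architecture, $\zeta_p\ell(a)\ne0$ only if the node writing $a$, or one of its ancestors, evaluates $p$. Also $\zeta_p[y_p^j]\ne0$.

Applied to the output, this shows that $o$ is evaluated. Now let $u$ evaluate $v$, and let $p\in P(v)$ be a non-source. Since $V_{\{p\}}\subseteq I_u+Z_{E(u)}$, either $p\in E(u)$ or $\zeta_pI_u\ne0$. In the second case an ancestor of $u$ evaluates $p$. Iterating proves Order.

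For $E=E(u)$, the space $I_u+Z_E$ contains $V_{P(E)}+Z_E=V_{P(E)\cup E}$. The latter has dimension $\dim Z_E+d|\operatorname{bd}E|$, which proves Capacity. ∎

## B Technical Details for Theorems 1–3

### B.1 Formal instances

Let $\Bbbk$ be a field of characteristic zero, and let $\mathbb F$ be the fraction field of $\Bbbk[[x_1,\dots,x_n]]$. For $y\in\mathbb F$ write $\nabla y=(\partial_1y,\dots,\partial_ny)$. A *formal instance* consists of the following data.

- Power series $g_v$ without constant terms, whose remaining coefficients are jointly algebraically independent over $\mathbb Q$. They define constituents $y_v$ and Jacobians $J$ with entries in $\Bbbk[[x]]$.
- A value in $\Bbbk[[x]]$ for each unit. Inputs have values $x_i$, sum nodes add, and the output has value $y_o$. At each free node, the gradients of the outputs lie in the $\mathbb F$-span of the gradients of the inputs.

If a model equals $f$ near a generic point, then taking Taylor series there and dropping constant terms gives a formal instance over $\mathbb R$.

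For a free node $u$, choose inputs $b_1,\dots,b_s$ whose gradients form a basis for the span of its input gradients. Define the subfield

$$C_u=\{y\in\mathbb F:\ \nabla y\in\operatorname{span}_{\mathbb F}(\nabla b_1,\dots,\nabla b_s)\}.$$

For $y\in C_u$, write $\nabla y=\sum_iy_{(i)}\nabla b_i$. Then

$$y_{(i)}\in C_u.\tag{1}$$

Indeed, equality of mixed partials gives $\sum_i\nabla y_{(i)}\wedge\nabla b_i=0$. Wedging with all $\nabla b_j$, $j\ne i$, gives $\nabla y_{(i)}\wedge\nabla b_1\wedge\dots\wedge\nabla b_s=0$.

### B.2 An elimination lemma

**Lemma 3.** *Let $0\ne t\in\mathbb F$, and let $\mathcal U$ be a set of free nodes with $t\notin C_u$ for all $u\in\mathcal U$. Let each $Y_u\subseteq\mathbb F$ be a finite-dimensional vector space over $C_u$. Then $t^m\notin\sum_{u\in\mathcal U}Y_u$ for some $m\ge1$.*

*Proof.* A vector field is an operator $X=\sum_i\xi_i\partial_i$ with $\xi_i\in\mathbb F$. For $\mu\in\mathbb F$ and $y\in C_u$,

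$$X(\mu y)=(X\mu)\,y+\sum_i\mu\,(Xb_i)\,y_{(i)}.$$

By (1), every operator $X-\rho$ with $\rho\in\mathbb F$ therefore maps each finite-dimensional $C_u$-space into a finite-dimensional $C_u$-space.

Since $t\notin C_u$, there is a vector field $X_u$ with $X_ub_i=0$ for all $i$ and $X_ut\ne0$. It annihilates $C_u$, so it is $C_u$-linear. For $0\ne\mu\in Y_u$, the operator $X_u-X_u\mu/\mu$ is $C_u$-linear and annihilates $\mu$. It thus lowers the dimension of $Y_u$.

Repeat this step until the image of $Y_u$ is zero. The images of the other spaces remain inside finite-dimensional spaces, so we can continue with the next node. We obtain a product $\mathcal T$ of operators $X-\rho$, each with $Xt\ne0$, that annihilates $\sum_uY_u$.

If $Q$ is a nonzero polynomial in $m$ with coefficients in $\mathbb F$, then

$$(X-\rho)\big(t^mQ(m)\big)=t^m\Big(m\frac{Xt}{t}Q(m)+(XQ)(m)-\rho Q(m)\Big),$$

and the polynomial in parentheses has degree $\deg Q+1$. Hence $\mathcal Tt^m=t^mQ^*(m)$ for a nonzero polynomial $Q^*$. This is nonzero for some positive integer $m$. ∎

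### B.3 Constructing a scheme

**Lemma 4.** *Every formal instance has a scheme over $\mathbb F$ with*

$$E(u)=\{v:\text{ all coordinates of }y_{P(v)}\text{ lie in }C_u\}.$$

*Proof.* Enlarge $V$ to an $\mathbb F$-space $\tilde V$ by adding a symbol $[a]$ for each non-input unit. Input units share the source symbols. Let $\nabla:\tilde V\to\mathbb F^n$ be the linear map sending each symbol to the gradient of its value. Its kernel contains the rules $z_v^j$ and the following elements.

- The set $\mathcal R_0$, consisting of $[\text{output}]-[y_o]$ and of $[a]-\sum_b[b]$ for each sum node.
- For each free node $u$, the set $\mathcal R_u$ of elements $[y]-\sum_iy_{(i)}[b_i]$, one for each symbol whose value $y$ lies in $C_u$.

Fix a rule coordinate $z_v^j$. Let $\mathcal B_{vj}$ be spanned by the source symbols, all other rule coordinates, $\mathcal R_0$, and those $\mathcal R_u$ with $v\notin E(u)$. We claim that

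$$z_v^j\notin\mathcal B_{vj}.\tag{2}$$

*Proof of (2).* Choose a rational vector $\xi$ such that $t=\xi\cdot y_{P(v)}$ is nonzero and lies outside $C_u$ whenever $v\notin E(u)$. Constituents are nonzero by genericity, so each requirement excludes a proper subspace of vectors $\xi$, and such a choice exists.

Fix $m\ge1$. In characteristic zero, any assignment of values to algebraically independent elements extends to a derivation of the field. So there is a derivation $\theta$ of $\Bbbk$ that sends the coefficients of $g_v^j(s)$ to the corresponding coefficients of $(\xi\cdot s)^m$, and all other coefficients of the target to zero.

Applied coefficientwise, $\theta$ extends to a derivation of $\mathbb F$ that commutes with every $\partial_i$. Let $\tilde\theta:\tilde V\to\mathbb F$ be the $\mathbb F$-linear map sending a symbol with value $y$ to $\theta y$. It vanishes on the source symbols and on $\mathcal R_0$. The chain rule

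$$\theta(G(y))=(\theta G)(y)+\sum_i(\partial_iG)(y)\,\theta y_i$$

shows that $\tilde\theta z_v^j=t^m$ and that $\tilde\theta$ vanishes on the other rule coordinates.

Moreover, $\tilde\theta\mathcal R_u\subseteq C_u$. To see this, apply $\theta$ to $\nabla y=\sum_iy_{(i)}\nabla b_i$, obtaining

$$\nabla\Big(\theta y-\sum_iy_{(i)}\theta b_i\Big)=\sum_i(\theta y_{(i)})\nabla b_i-\sum_i(\theta b_i)\nabla y_{(i)}.$$

By (1), the right side lies in the span of the $\nabla b_i$.

Suppose (2) fails, and fix one expression for $z_v^j$ in the generators of $\mathcal B_{vj}$. Let $Y_u$ be the $C_u$-span of the coefficients that it places on $\mathcal R_u$. These spaces do not depend on $m$. Applying $\tilde\theta$ gives $t^m\in\sum_{u:\,v\notin E(u)}Y_u$ for every $m$, contradicting Lemma 3. This proves (2).

*The scheme.* By (2), there are linear functionals $\lambda_{vj}$ on $\tilde V$ that vanish on $\mathcal B_{vj}$ and equal 1 at $z_v^j$. Define $\ell:\tilde V\to V$ by

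$$\ell(\eta)=\sum_i(\nabla\eta)_i\,[x_i]+\sum_{v,j}\lambda_{vj}(\eta)\,z_v^j,\tag{3}$$

and give unit $a$ the form $\ell([a])$.

The map $\ell$ fixes the source symbols and the rules, so it is the identity on $V$. It annihilates $\mathcal R_0$, which gives (S1). It sends $\mathcal R_u$ into $Z_{E(u)}$. This gives (S2), because the outputs of $u$ and the coordinates of $y_{P(E(u))}$ lie in $C_u$. Note also that $\nabla\circ\ell=\nabla$. ∎

### B.4 Proof of Theorem 1

The implication (c)⇒(a) is immediate.

**(b)⇒(c).** Give each unit $a$ the value obtained by substituting the constituents $y(x)$ into $\ell(a)$. By (S1), the inputs, the sums and the output are correct. It remains to find a smooth map for each free node $u$.

Let $E=E(u)$ and $W=I_u+Z_E$. Then $W$ contains $V_{P(E)\cup E}$ and the forms of the outputs of $u$. Choose a basis of $W$ consisting of input forms and rule coordinates $z_v^j$ with $v\in E$. Regard these as coordinate functions on the dual space $W^*$, and replace each chosen $z_v^j$ by the nonlinear function

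$$[y_v^j]-g_v^j([y_{P(v)}]).$$

At the point of $W^*$ given by $y(x_0)$, the differentials of the resulting functions are the chosen basis. They are therefore local coordinates, by the inverse function theorem.

At the point given by $y(x)$, the nonlinear coordinates vanish and the others are values read by $u$. So for $x$ near $x_0$, the value of every form in $W$ is a smooth function of what $u$ reads.

**(a)⇒(b).** Suppose no $N$ works. For each $N$, choose an $N$-generic target that has no scheme, together with a model satisfying (a). Take the ultraproduct, over a nonprincipal ultrafilter, of the nonconstant Taylor coefficients of all their maps. This gives power series over an ultrapower $\Bbbk$ of $\mathbb R$, which is a real closed field.

Each coefficient of a composite series is a fixed polynomial in finitely many coefficients of its components. By Łoś's theorem, the model's output series equals $y_o$, and the target's coefficients are algebraically independent. We thus have a formal instance. Existence of a scheme is a first-order property of the Jacobians, so there is no scheme over $\Bbbk$ for their constant terms $J(0)$.

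By quantifier elimination (Bochnak et al., 1998), this property is equivalent, over all real closed fields, to one Boolean combination of sign conditions on nonzero rational polynomials $Q(J)$. Order $\mathbb F$ by giving each power series the sign of its lowest term in graded lexicographic order. Genericity gives $Q(J(0))\ne0$, so $Q(J)$ and $Q(J(0))$ have the same sign. Hence there is no scheme for $J$ over the real closure of $\mathbb F$. This contradicts Lemma 4. ∎

### B.5 Proof of Theorem 2

The rank of a continuous matrix function is locally constant on a dense open set. Restrict to a dense open set on which this holds for every family of gradients of units and constituent coordinates.

Near each point of this set, define the inputs $b_i$, the sets $E(u)$ and the coefficients $y_{(i)}$ as in §§B.1 and B.3, using real gradients. The sets are locally constant and the coefficients are smooth. Statement (ii) follows by completing the $b_i$ to local coordinates. Restrict further so that the real spaces $\mathcal B_{vj}$ and $\mathcal B_{vj}+\mathbb Rz_v^j$ have locally constant dimensions.

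A smooth matrix of locally constant rank has the same rank as its matrix of Taylor series over $\mathbb F$. This is because the larger minors vanish identically, while some minor of that size has a nonzero constant term. Thus (2) holds over $\mathbb R$ at every generic point of our set. By density and local constancy, it holds at all its points.

Formula (3) now gives a real scheme, and $\nabla\circ\ell=\nabla$ gives (i). ∎

### B.6 Proof of Theorem 3

Consider the vector of derivatives of $F$ of orders $1,\dots,N$ at $x_0$. By the chain rule, it is a polynomial function of the corresponding derivatives of the node maps. Let $\Delta(\Lambda)$ be its minimum distance from the same vector for $f$, as the node derivatives range over $[-\Lambda,\Lambda]$.

Every choice of node derivatives is realized by polynomial maps. Compactness and Theorem 1 therefore give $\Delta(\Lambda)>0$. The function $1/\Delta$ is nondecreasing and semialgebraic, so it grows at most polynomially (Bochnak et al., 1998). Thus $\Delta(\Lambda)\ge a\Lambda^{-A}$ for some $a,A>0$.

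After increasing $A$, the derivatives of $F-f$ of order $N+1$ are $O(\Lambda^A)$ on $U$. Apply Taylor's theorem on a cube of small radius $\rho$ around $x_0$, together with equivalence of norms on polynomials of degree at most $N$. This gives

$$\int_U|F-f|\ \ge\ \rho^n\big(a'\Lambda^{-A}\rho^N-A'\Lambda^A\rho^{N+1}\big)$$

for constants $a',A'>0$. Take $\rho$ to be a sufficiently small constant multiple of $\Lambda^{-2A}$. ∎

## C Details for §4

### C.1 Proof of Theorem 4

Take a scheme for the architecture $\hat D$. Apply the projection that sends $z_o$ to zero and fixes the symbols of all nodes other than $o$. Then (S2) and Capacity still hold with $o$ removed from each $E(u)$.

Every node has $\dim I_u\le kd$. Since $D$ is reduced, each node evaluates at most one internal node. If $u$ evaluates $v$, then $I_u+Z_{\{v\}}$ contains $V_{P(v)\cup\{v\}}$, which has dimension $(k+1)d$. Hence

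$$\dim I_u=kd,\qquad I_u+Z_{\{v\}}=V_{P(v)\cup\{v\}}.\tag{4}$$

In particular, the read-out node evaluates no internal node.

Fix $i$ and $c\ge1$. Let $\nu(v)$ be the sum of $c^{|P|}$ over paths from source $i$ to $v$ in $D$, and define $\hat\nu$ likewise in $\hat D$. Then $\nu(v)=c\sum_{p\in P(v)}\nu(p)$. Let $\mathrm{pr}_t$ be the coordinate projection onto the symbols of the nodes with $\nu(v)>t$. For a subspace $W$, set

$$\omega(W)=\frac1d\int_0^\infty\dim\mathrm{pr}_t(W)\,dt.$$

This quantity is monotone in $W$ and subadditive under sums of subspaces.

Let $W_u$ be spanned by the forms that $u$ writes. We prove $\omega(W_u)\le\hat\nu(u)$ by induction along $\hat D$. Equality holds at the sources. At any other node, subadditivity and the induction hypothesis give $c\,\omega(I_u)\le\hat\nu(u)$. If $u$ evaluates nothing, then $W_u\subseteq I_u$ and the claim follows.

Suppose $u$ evaluates $v$. By (4), for $t<\nu(v)$,

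$$\dim\mathrm{pr}_t(I_u)\ \ge\ kd-d\,\#\{p\in P(v):\nu(p)\le t\}\ =\ d\,\#\{p\in P(v):\nu(p)>t\}.$$

Since $\nu(p)\le\nu(v)$, integration gives $\omega(I_u)\ge\nu(v)/c$. The space $W_u$ lies in $V_{P(v)\cup\{v\}}$ and has dimension at most $d$. Therefore

$$\omega(W_u)\le\nu(v)\le c\,\omega(I_u)\le\hat\nu(u),$$

which completes the induction.

Some node $u$ evaluates $r$, and $u$ has a path to the sink of $\hat D$. Hence $\delta_i(D)=\nu(r)\le\hat\nu(u)\le\delta_i(\hat D)$. ∎

### C.2 Proof of Proposition 1

Put $\kappa=\lfloor w/d\rfloor$. For the upper bound, compute each $y_v$ at one free node that reads an optimal set $C$. The read-out is not wide.

For the lower bound, take a scheme. Let $\mathrm{lev}(u)$ be the largest number of wide nodes on a path ending at $u$. We show by induction along the architecture that $\tau_\kappa(v)\le\mathrm{lev}(u)$ whenever $u$ evaluates an internal node $v$.

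An earliest internal node of $E(u)$ has all $k$ parents in $\operatorname{bd}E(u)$, so $u$ is wide by Capacity. Let $C$ consist of the nodes of $\operatorname{bd}E(u)$ that are ancestors of $v$. It meets every path from a source to $v$, and $|C|\le\kappa$ by Capacity.

By Order, each non-source $p\in C$ is evaluated by a strict ancestor of $u$. Thus $\tau_\kappa(p)\le\mathrm{lev}(u)-1$ for all $p\in C$, which completes the induction. Finally, some node evaluates $r$. ∎

## D Technical Details for Theorem 5

### D.1 Upper bound

Suppose each position requests the value held at some position. We can serve all requests in $O(\log L)$ stages, in each of which every position reads two fixed positions (cf. Ofman, 1965):

1. Permute the values so that each requested value begins an interval whose length is its number of requests.
2. Fill these intervals by doubling, letting position $i$ read positions $i$ and $i-2^a$ at stage $a$.
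3. Permute the copies to their destinations.

The permutations use the network of Beneš (1965). Merging $\lfloor\log K\rfloor$ consecutive stages gives $O(\log L/\log K)$ layers that are $K$-sparse.

Let $j=\lfloor\log(w/d)\rfloor$. A constituent at level $l+j$ is a function of at most $2^j$ constituents at level $l$. Fetch them through $2^j$ parallel channels of width $d$, and then evaluate it. Repeat this $\lceil M/j\rceil$ times. The final tree takes another $O(\log L/\log K)$ layers.

### D.2 Lower bound

A generic $f$ depends on every token, so $T\ge\log L/\log K$. Set

$$j=\lceil6\log w\rceil,\qquad B=2^j,\qquad\kappa=Kw\le w^2<B.$$

If $M<2(2j+1)$, the bound just given suffices, so assume otherwise. We will show that a shallow transformer gives every permutation a description that is too short.

**A family of cDAGs.** Number the positions from 0 and split them into $L/B$ consecutive blocks of size $B$. A *butterfly* consists of $j$ levels with maps $i\mapsto i\oplus2^a$ for $a=0,\dots,j-1$, where $\oplus$ is bitwise exclusive or. Each node at its end descends from all nodes of the same block at its start.

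For a permutation $\pi$ without fixed points, a *window* consists of a butterfly, one level with map $\pi$, and a second butterfly. Let $D_\pi$ begin with $R+1=\lfloor M/(2j+1)\rfloor$ windows, numbered $0,\dots,R$, and fill any remaining levels arbitrarily. Then $R=\Omega(M/\log w)$. The *top* of a window is its last level, and its *base* is the level just below its first. We use only windows $1,\dots,R$.

Put $s=T/R$. It suffices to prove $s=\Omega(\log L/\log K)$, so we may assume $s\le\log L\le w$. Then $T\le L^2$. By Theorem 1, each $D_\pi$ has a scheme. Fix one for each $\pi$.

**A transformer node evaluates few base nodes.** Capacity gives $|\operatorname{bd}E(u)|\le\kappa$. Descending from $l{:}i\in E(u)$ through the nodes at position $i$, we eventually reach a boundary node. Hence $E(u)$ contains at most $\kappa$ nodes of any level $l\le M$.

Suppose $E(u)$ meets a base level $l$. Then its boundary meets one of the levels $l-j,\dots,l-1$. Otherwise the preceding butterfly would place $B>\kappa$ nodes of level $l-j$ in $E(u)$. These ranges of levels are disjoint for different windows. So $E(u)$ meets at most $\kappa$ base levels, and it contains at most $\kappa^2$ base nodes in total.

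**Choosing representatives.** Let $t(v)$ be the first transformer layer that evaluates $v$. By Order, $t$ is nondecreasing along edges. For a window and an offset $\alpha\in\{0,\dots,B-1\}$, let $p_b$ and $q_b$ be the base node and the top node at offset $\alpha$ in block $b$. Define

$$G=\sum_b\big(t(q_b)-t(p_b)\big)\ge0,\qquad H=\#\{(u,b):p_b\in E(u)\}.$$

Sum over all $RB$ choices of window and offset. The total of $G$ is at most $LT$, by telescoping at each position. The total of $H$ is at most $LT\kappa^2$. Averaging $G+H/\kappa^2$ gives a choice with

$$G\le2sL/B,\qquad H\le2s\kappa^2L/B.$$

Fix this choice, and write $b(i)$ for the block of position $i$. The two butterflies make $p_{b(\pi(i))}$ an ancestor of $q_{b(i)}$. Hence

$$\Delta_i:=t(q_{b(i)})-t(p_{b(\pi(i))})\ge0.$$

Since $\pi$ is a permutation, $\sum_i\Delta_i=BG\le2sL$.

**Encoding the permutation.** We describe $\pi$ to a decoder that knows only the transformer's wiring.

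First list the $H$ pairs $(u,b)$. For each block $b$, also list a node $u_b$ in layer $t(q_b)$ that evaluates $q_b$. Since $s\kappa^2\log L\le w^6\le B$, this takes

$$O\big((H+L/B)\log L\big)=O(L)\text{ bits}.$$

Next consider each position $i$. By Order, $p_{b(\pi(i))}$ is evaluated by a node $u$ that is $u_{b(i)}$ or one of its ancestors. By the definition of $t$, this node lies at most $\Delta_i$ layers below $u_{b(i)}$. Record three items:

1. A path from $u_{b(i)}$ back to $u$, in $O(1+\Delta_i\log K)$ bits.
2. The block $b(\pi(i))$, among the at most $\kappa$ blocks listed with $u$, in $\lceil\log\kappa\rceil$ bits.
3. The offset of $\pi(i)$ within its block, in $j$ bits.

These data determine $\pi$ and have total length $O\big(L(s\log K+\log w)\big)$. There are at least $L!/3$ permutations without fixed points, so

$$s\log K+\log w=\Omega(\log L)$$

with an absolute implied constant. For sufficiently small $c_0$, the assumption $w\le L^{c_0}$ gives $s=\Omega(\log L/\log K)$. Therefore

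$$T=Rs=\Omega\!\left(\frac{M\log L}{\log w\,\log K}\right).\qquad∎$$
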